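\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\cc}{\mathrm{c}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{Direct Backward Stable Decomposition of Symmetric Tensors Requires Eigenproblems of Size $2^{\Theta(n^2)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor $T=\sum_{i=1}^n u_i^{\otimes 3}$ with linearly independent $u_i\in\C^n$ can be decomposed by solving one eigenproblem of size $n$. Koiran and Saha carried this out in finite arithmetic, at a precision that depends on a condition number of $T$. For matrix diagonalisation, a small backward error can be achieved whatever the conditioning. We determine the cost of the same guarantee for tensors.
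\begin{itemize}
\item A \emph{direct} algorithm performs arithmetic operations, comparisons, radicals and eigendecompositions, in a number of steps bounded by some function of $n$. We prove unconditionally that a backward stable direct algorithm, even a randomized one, must solve eigenproblems of size $2^{\Omega(n^2)}$. This holds when only the input is rounded, and in that model size $2^{O(n^2)}$ suffices.
\item Iteration helps very little: under the randomized Exponential Time Hypothesis, no backward stable algorithm runs in $2^{o(n^2/\log^4 n)}$ operations. We obtain the same bound for deciding whether the real rank, or the real symmetric rank, of a tensor is at most $n$.
\end{itemize}
The proofs have three components:
\begin{enumerate}
\item an encoding of equations between $\nu\times\nu$ matrices by symmetric tensors of size linear in $\nu$;
\item an approximation of the entrywise product by two matrix products, which yields a bounded number of matrix equations with Galois group $S_d$, where $d\ge 2^{\nu^2-1}$;
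\item a limiting argument which turns a stable direct algorithm into an exact formula for the solutions of these equations.
\end{enumerate}
\textbf{Keywords:} tensor decomposition; backward stability; Galois groups; lower bounds.
\end{abstract}

\section{Introduction}

Tensors with linearly independent components are the standard tractable case of tensor decomposition. The simultaneous diagonalisation algorithm \cite{LRA93} reduces their decomposition to one matrix eigenproblem, and many other algebraic methods follow a similar plan \cite{DD14,TV21,EVD21}. Their behaviour under rounding is less well understood. Beltr\'an, Breiding and Vannieuwenhoven \cite{BBV19} proved that pencil-based algorithms are unstable and called for stable replacements. They later noted that no provably stable direct algorithm is known \cite{BBV23}. Koiran and Saha \cite{KS22} gave an answer for well-conditioned inputs: a randomized algorithm that runs in linear time and polylogarithmic precision.

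Their algorithm is built on the matrix diagonalisation of Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS23}. That subroutine has a property which the tensor algorithm does not inherit: it achieves a small backward error on \emph{every} matrix, at a precision that involves no condition number. In this paper we show that for tensors this property costs essentially as much as an exhaustive search over the $n^2$ unknown coordinates.

\subsection{Symmetric tensor decomposition}

Following \cite{KS22}, a tensor $T\in(\C^n)^{\otimes3}$ is \emph{diagonalisable} if $T=\sum_{i=1}^n u_i^{\otimes 3}$ where the matrix $U$ with rows $u_1,\dots,u_n$ is invertible. Its condition number is $\kappa(T)=\|U\|_F^2+\|U^{-1}\|_F^2$. We say that $T$ is \emph{normalised} if $\|u_i\|\le1$ for all $i$.

Given a bound $B\ge\kappa(T)$, the algorithm of \cite{KS22} approximates the $u_i$ within $\varepsilon$. It uses $O(\log^4(nB/\varepsilon)\log n)$ bits of precision and $O(n^3+T_{MM}(n)\log^2(nB/\varepsilon))$ operations, where $T_{MM}(n)$ is the cost of stable matrix multiplication.

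\subsection{Approximate tensor decomposition}

A bound on the forward error has to depend on the conditioning of $T$. A bound on the backward error need not, and this is the error that we study.

\begin{definition}
An $(\varepsilon,R)$\emph{-decomposition} of $T\in(\C^n)^{\otimes 3}$ is a list of vectors $a_i,b_i,c_i\in\C^n$, $1\le i\le n$, such that
\[
\Big\|T-\sum_{i=1}^n a_i\otimes b_i\otimes c_i\Big\|_F\le\varepsilon
\quad\text{and}\quad \|a_i\|\,\|b_i\|\,\|c_i\|\le R\ \text{ for all } i .
\]
\end{definition}

The terms need not be symmetric or independent. This only strengthens our lower bounds.

\subsection{Model of Computation}\label{sec:model}

We use the floating point model of \cite{BGKS23,KS22}. At machine precision $\uu\in(0,1)$, each stored number and each result of an operation is multiplied by $1+\Delta$, for an adversarial $\Delta$ with $|\Delta|\le\uu$. A tensor obtained in this way from the entries of $T$ is a \emph{$\uu$-rounding} of $T$.

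\begin{definition}
Fix $n$. An algorithm is \emph{weakly backward stable} if there is an $R$ with the following property. For every $\varepsilon>0$ there is a precision $\uu$ at which, given a $\uu$-rounding of any normalised diagonalisable $T$ and any $B\ge\kappa(T)$, the algorithm returns an $(\varepsilon,R)$-decomposition of $T$ with probability at least $2/3$.
\end{definition}

Backward stability in the usual sense asks for more, namely a residual of at most $C(n)\uu$. It also implies the bound on the terms. Indeed, storing the output $a_i$ as $(1+\uu)a_i$ changes the sum by a tensor of norm $\uu\|a_i\|\|b_i\|\|c_i\|$, so one can take $R=2C(n)$.

A method is commonly called direct if it does not rely on a data-dependent number of refinement steps \cite{TV21}. We formalise this generously.

\begin{definition}\label{def:direct}
A \emph{direct algorithm of degree $D$}, for tensors of size $n$, is a finite computation tree on complex numbers. It starts from the stored entries of the tensor and finitely many constants. Each node does one of the following:
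\begin{enumerate}
\item[(i)] an operation $+,-,\times,\div$, or a complex conjugation;
\item[(ii)] a branching on the sign of a real part;
\item[(iii)] a computation of all roots, in lexicographic order, of a nonzero polynomial with previously computed coefficients, which either has degree at most $D$ or is a binomial $X^m-a$.
\end{enumerate}
These operations are exact, and only the input is rounded. The constants may be drawn from any probability distribution, which may depend on $\uu,B,\varepsilon,R$. The tree itself is fixed.
\end{definition}

The size of the tree is not restricted. It can compute eigenvalue, Schur and singular value decompositions of matrices of size up to $D$, and solve linear systems and least squares problems of any size. For instance, simultaneous diagonalisation has degree $n$. This remains true if one tries any fixed number of random or adaptively chosen pencils, and then performs any fixed number of Newton steps.

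\subsection{Results and Techniques}

\begin{theorem}[Main Theorem]\label{thm:main}
There are constants $c_1,c_2>0$ such that the following holds for all large enough $n$.
\begin{enumerate}
\item[(i)] No direct algorithm of degree at most $2^{c_1n^2}$ is weakly backward stable. More precisely, for every such algorithm and all $R,p>0$ there is an $\varepsilon>0$ with the following property. For every $\uu$ there are a real normalised diagonalisable tensor $T$, a bound $B\ge\kappa(T)$ and a $\uu$-rounding of $T$ on which the algorithm returns an $(\varepsilon,R)$-decomposition of $T$ with probability less than $p$.
\item[(ii)] There is a deterministic direct algorithm, of degree and depth at most $2^{c_2n^2}$, which returns a $(2n\uu,n^{3/2})$-decomposition of every normalised diagonalisable $T$ from any $\uu$-rounding.
\end{enumerate}
\end{theorem}

Thus degree $n$ suffices for exact inputs, whereas degree $2^{\Theta(n^2)}$ is needed once the input is rounded, however finely.

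The next theorem covers iterative methods. Here an algorithm is a finite program with rational constants and fair coins. It uses comparisons, conjugation, floating point arithmetic, square roots and cube roots. We use the Exponential Time Hypothesis (ETH) through its consequence that 3-SAT with $S$ clauses cannot be solved in time $2^{o(S)}$ \cite{IPZ01}. The randomized ETH gives the same conclusion for bounded-error algorithms.

\begin{theorem}\label{thm:eth}
Assume the randomized ETH. Suppose that an algorithm works with polynomially many (in $n$) bits of precision, and that for every normalised diagonalisable $T$ and every $B\ge\kappa(T)$ it returns a $(2^{-n^4},2^n)$-decomposition of $T$ with probability at least $2/3$. Then its worst-case number of operations is not $2^{o(n^2/\log^4n)}$.
\end{theorem}

This applies to any backward stable algorithm with $C(n)\le2^{n-1}$, run with $n^4+n$ bits. The reduction also has a consequence that does not involve rounding.

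\begin{theorem}\label{thm:rank}
Under the ETH, no algorithm decides in time $2^{o(n^2/\log^4 n)}L^{O(1)}$ whether a symmetric $n\times n\times n$ integer tensor of bit size $L$ has real rank at most $n$. The same holds for the real symmetric rank.
\end{theorem}

Both problems are solvable in time $2^{O(n^2)}L^{O(1)}$, since they ask for a real zero of one polynomial of degree $6$ in at most $3n^2$ variables \cite[Chapter 13]{BPR06}.

\subsubsection{Related work and discussion}

The closest earlier result is that of \cite{BBV19}. It shows forward instability, for algorithms that reduce the tensor to a single fixed pencil. As explained in \cite{KS22}, a random pencil avoids the bad inputs constructed there. Theorem~\ref{thm:main} is about backward stability, and it applies to all direct algorithms, randomized or not. It is consistent with \cite{KS22} because our hard inputs have $\kappa(T)$ of order $\uu^{-2}$. We make no claim about forward stability relative to the geometric condition number used in \cite{BBV19}, nor about small values of $n$. For the various notions of stability, see \cite{BNV21}.

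A trade-off between speed and stability was proved for matrix multiplication by Miller \cite{Mil75}. Galois groups are a classical obstruction to \emph{exact} formulas, see e.g.\ \cite{Har79,Baj88}. In our problem an exact formula of degree $n$ exists on the whole input set. The obstruction comes from the boundary of that set.

H{\aa}stad \cite{Has90} proved that tensor rank is NP-hard. Shitov \cite{Shi16} and Schaefer and \v{S}tefankovi\v{c} \cite{SS18} showed that it encodes arbitrary polynomial systems, and Shitov also treated symmetric rank. We borrow from him the device of adjoining rank-one slices in all three directions and removing them by the substitution method \cite{HK71}. These reductions spend at least one rank-one term per scalar unknown, and the symmetrisation in \cite{Shi16} adds a number of terms quadratic in the dimension. They therefore give lower bounds whose exponent is at most linear in the rank. The same is true of the ETH bound of Song, Woodruff and Zhong \cite{SWZ19} for approximating the rank. Known algorithms have a quadratic exponent \cite{SWZ19,Yan25}. Our construction stores $\Omega(n^2)$ unknowns in $n$ terms.

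\subsubsection{Proof overview and organization of the paper}

\textbf{Matrix equations as tensors.} After preliminaries in Section~\ref{sec:prelim}, we show in Section~\ref{sec:encoding} that a bounded number of equations between $\nu\times\nu$ matrices can be encoded by a symmetric tensor of size $n=O(\nu)$. A solution gives a decomposition into $n$ cubes, and any decomposition with $n$ terms gives back a solution.

\textbf{Entrywise products.} To use all $\nu^2$ entries of a matrix as independent unknowns, we need to multiply matrices entry by entry. In Section~\ref{sec:hadamard} we do so approximately with two matrix products. The weights come from Strassen's degeneration of matrix multiplication \cite{Str87}.

\textbf{A large Galois group.} An approximation is enough, because the $2^{\nu^2}$ solutions of $x_{ij}^2=1$ survive a small perturbation. In Section~\ref{sec:galois} we obtain from them an irreducible curve of degree $d\ge2^{\nu^2-1}$. Its hyperplane sections have Galois group $S_d$.

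\textbf{Passing to the limit.} A sum of $n$ cubes with nonzero entries is a rounding of a diagonalisable tensor, so a stable algorithm has to decompose it approximately. In Section~\ref{sec:direct} we let the error tend to zero. The constants of the algorithm become Puiseux series, and the constant terms of its output give an exact solution, which Galois theory forbids. Theorems~\ref{thm:eth} and~\ref{thm:rank} are proved in Section~\ref{sec:eth}.

\section{Preliminaries: the substitution method with errors}\label{sec:prelim}

We view a vector $a$ as the linear form $a(\gamma)=a^T\gamma$, and a tensor $\Phi$ as a trilinear form. If $\Pi,\Pi'$ are coordinate subspaces, $\Phi(\gamma,\Pi,\Pi')$ is the corresponding submatrix of the slice $\Phi(\gamma,\cdot,\cdot)$. Logarithms are in base~2.

We write $a^2=a\otimes a$ and $ab=a\otimes b+b\otimes a$. For a vector $h$ and a symmetric matrix $Q$, set
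\[
(h\cdot Q)(\gamma_1,\gamma_2,\gamma_3)=h(\gamma_1)Q(\gamma_2,\gamma_3)+h(\gamma_2)Q(\gamma_1,\gamma_3)+h(\gamma_3)Q(\gamma_1,\gamma_2).
\]
The tensor $abc:=a\cdot(bc)$ is symmetric in $a,b,c$. We have
\begin{equation}\label{eq:cubes}
h\cdot\ell^2=\tfrac12(\ell+h)^{\otimes3}-\tfrac12(\ell-h)^{\otimes3}-h^{\otimes3},
\qquad
abc=\tfrac14\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'(a+\sigma b+\sigma'c)^{\otimes3}.
\end{equation}

\textbf{Convention on errors.} In Sections~\ref{sec:prelim} and~\ref{sec:encoding} there are parameters $n,H,R\ge2$ and $\eta\ge0$. All dimensions and numbers of terms are at most $n$. An array is \emph{bounded} if its entries have modulus at most $(nHR)^{O(1)}$. We write $X\approx Y$ if the entries of $X-Y$ have modulus at most $(nHR)^{O(1)}\eta$. The implied exponents are absolute, and we assume that $\eta\le(nHR)^{-C}$ for a large enough absolute constant $C$.

If $\eta=0$, then $\approx$ is equality. If moreover the data lie in a subfield $\K\subseteq\C$, so do all the objects that we construct from a decomposition, since only field operations and choices of indices are used. One proof thus covers the exact and the approximate case.

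\begin{lemma}\label{lem:subst}
Let $\Phi\approx\sum_{i=1}^r a_i\otimes b_i\otimes c_i$ with bounded factors. Let $\gamma_1,\dots,\gamma_k$ be standard basis vectors and $S_j=\Phi(\gamma_j,\cdot,\cdot)$. Assume that there are bounded linear forms $\varphi_j$ with $\varphi_j(S_{j'})=\delta_{jj'}$. Then there are bounded vectors $h_j,a_i'$ and a set $J$ of $k$ indices such that
\[
\Phi+\sum_{j=1}^k h_j\otimes S_j\approx\sum_{i\notin J}a_i'\otimes b_i\otimes c_i .
\]
The same holds in the other two directions.
\end{lemma}

\begin{proof}
Let $A=(a_i(\gamma_j))_{j,i}$ and $Y=(\varphi_j(b_i\otimes c_i))_{i,j}$. Then $AY\approx I_k$, so $A$ has the bounded right inverse $A^+=Y(AY)^{-1}$. Choose a set $J$ of $k$ columns maximising $|\det A_J|$. By Cramer's rule the entries of $A_J^{-1}A$ have modulus at most $1$. Hence $A_J^{-1}=(A_J^{-1}A)A^+$ is bounded, and there are bounded $h_j$ with $a_i+\sum_ja_i(\gamma_j)h_j=0$ for all $i\in J$. Apply the map $a\mapsto a+\sum_ja(\gamma_j)h_j$ to the first factor on both sides.
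\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\Pi_1,\Pi_2,\Pi_3$ be coordinate subspaces of dimension $k$, let $Z$ be a coordinate subspace, and let $x_*$ be a standard basis vector. Assume that:
\begin{enumerate}
\item[(a)] $\Phi$ vanishes on $\Pi_1\times\Pi_2\times\Pi_3$, and still does if any one factor is replaced by $Z$;
\item[(b)] $\Phi(x_*,\Pi_2,\Pi_3)$, $\Phi(\Pi_1,x_*,\Pi_3)$ and $\Phi(\Pi_1,\Pi_2,x_*)$ are permutation matrices;
\item[(c)] $\Phi\approx\sum_{i=1}^{2k}a_i\otimes b_i\otimes c_i$ with bounded factors.
\end{enumerate}
Then there are bounded linear maps $\theta_\mu:Z\to\Pi_\mu$ such that, for every basis vector $\gamma\in Z$,
\[
\Phi(\gamma,\cdot,\cdot)\approx\Phi(\theta_1\gamma,\cdot,\cdot),\quad
\Phi(\cdot,\gamma,\cdot)\approx\Phi(\cdot,\theta_2\gamma,\cdot),\quad
\Phi(\cdot,\cdot,\gamma)\approx\Phi(\cdot,\cdot,\theta_3\gamma).
\]
In particular, $\Phi\approx0$ on $Z\times Z\times Z$ and on $Z\times Z\times\Pi_3$.
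\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:subst} to the basis of $\Pi_1$. By (b), the forms $\varphi_j$ can be taken to be single entries. We get a bounded linear map $\theta_1$ from the whole space to $\Pi_1$ such that, after renumbering,
\[
\Phi(\gamma-\theta_1\gamma,\cdot,\cdot)\approx\sum_{i=1}^k a_i'(\gamma)\,b_i\otimes c_i
\]
for every basis vector $\gamma$. Let $Y_2,Y_3$ be the $k\times k$ matrices whose columns are the restrictions of the $b_i$ to $\Pi_2$ and of the $c_i$ to $\Pi_3$. By (a),
\[
\Phi(\gamma,\Pi_2,\Pi_3)\approx Y_2\,\mathrm{diag}(a_i'(\gamma))\,Y_3^T .
\]
Taking $\gamma=x_*$ shows that $Y_2$ and $Y_3$ have bounded inverses. Taking $\gamma\in Z$ then gives $a_i'(\gamma)\approx0$ for all $i$, which is the first relation. The other two follow by symmetry. For the last assertion, replace each argument in $Z$ by its image under $\theta_\mu$ and use (a).
\end{proof}

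\section{From matrix equations to symmetric tensors}\label{sec:encoding}

\begin{definition}
A \emph{matrix system} of order $\nu$ and length $s$ has unknowns $V_1,\dots,V_s\in M_\nu(\C)$. With the convention $V_0=I$, its equations have the form
\[
\sum_l P_l\,V_{i_l}V_{j_l}\,Q_l=M ,
\]
where the \emph{coefficients} $P_l,Q_l,M\in M_\nu(\C)$ are given. The sums are nonempty and have at most $s$ terms in total. A \emph{height} of the system is an integer $H\ge2$ that bounds the moduli of the entries of all coefficients.
\end{definition}

This section is devoted to the following result.

\begin{theorem}\label{thm:encoding}
There are absolute constants $C_0,C$ with the following property. Let $\Sigma$ be a matrix system of order $\nu$, length $s$ and height $H$. Let $n\ge C_0s^2\nu$. One can construct in polynomial time a symmetric tensor $F\in(\C^n)^{\otimes3}$ whose entries have modulus at least $1$ and are integer polynomials in $H$ and the entries of the coefficients, such that for all $R\ge2$:
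\begin{enumerate}
\item[(i)] If $\Sigma$ has a solution with entries of modulus at most $R$, then $F=\sum_{i=1}^nw_i^{\otimes3}$ with $\|w_i\|\le(nHR)^C$. The $w_i$ are real if $\Sigma$ and the solution are real.
\item[(ii)] Let $\K\subseteq\C$ be a field over which $\Sigma$ is defined. If $F=\sum_{i=1}^n a_i\otimes b_i\otimes c_i$ over $\K$, then $\Sigma$ has a solution over $\K$.
\item[(iii)] If $F$ has an $(\eta,R)$-decomposition with $\eta\le(nHR)^{-C}$, then there are matrices with entries of modulus at most $(nHR)^C$ that satisfy $\Sigma$ up to an entrywise error of $(nHR)^C\eta$.
\end{enumerate}
\end{theorem}

\subsection{Reduction to a rank condition}

Let $W$ be a matrix of size $(s+1)\nu$ with blocks $W[i,j]\in M_\nu(\C)$, $0\le i,j\le s$. The block $W[i,j]$ stands for $V_iV_j$. Impose $W[0,0]=I$, the equations $W[i,0]=W[0,i]$, and the equations of $\Sigma$ with $V_iV_j$ replaced by $W[i,j]$. All these equations have the form
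\begin{equation}\label{eq:linear}
\sum_l \tilde P_l\,W\,\tilde Q_l^T=M ,
\end{equation}
where $\tilde P_l,\tilde Q_l$ are linear maps from $E_0=\C^{(s+1)\nu}$ to $E_1=\C^\nu$. There are $O(s)$ terms in total.

We now trade the matrix coefficients for subspace constraints. Let $E=E_0\oplus E_1$, and view $W_0:=W\in E_0\otimes E_0$ and $M\in E_1\otimes E_1$ as elements of $E\otimes E$. For each term $l$, introduce three unknowns and one equation:
\[
W_l\in\mathrm{graph}(\tilde P_l)\otimes\mathrm{graph}(\tilde Q_l),\quad
W_l'\in E_1\otimes E,\quad W_l''\in E\otimes E_1,\qquad
W_l-W_0+W_l'+W_l''=0 .
\]
This says that the $E_0\otimes E_0$ block of $W_l$ is $W$. Its $E_1\otimes E_1$ block is then $\tilde P_lW\tilde Q_l^T$. Replace each equation~\eqref{eq:linear} by $\sum_lW_l+W'+W''=M$, with two new unknowns $W'\in E_0\otimes E$ and $W''\in E\otimes E_0$. After renumbering, we have a system
\begin{equation}\label{eq:normal}
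\sum_{j=0}^m\lambda_{kj}W_j=M_k\quad(1\le k\le q),\qquad W_j\in\mathcal B_j\otimes\mathcal C_j\quad(0\le j\le m),
\end{equation}
with $q\le m=O(s)$ and $\lambda_{kj}\in\{0,\pm1\}$. Each of the subspaces $\mathcal B_j,\mathcal C_j\subseteq E$ has a natural basis, whose matrix contains an identity submatrix and has entries of modulus at most $H$.

\begin{lemma}\label{lem:normal}
A bounded solution of $\Sigma$ gives a bounded solution of~\eqref{eq:normal} with $W_0=fg^T$, where $f,g$ are bounded matrices with $\nu$ columns. Conversely, suppose that bounded $W_j\in\mathcal B_j\otimes\mathcal C_j$ satisfy~\eqref{eq:normal} up to $\approx$, and that $W_0\approx fg^T$ for such $f,g$. Then $\Sigma$ has a bounded solution up to $\approx$.
\end{lemma}

\begin{proof}
For the first statement, take $W[i,j]=V_iV_j$. The other unknowns can then be chosen linearly in $W$.

For the converse, $W=W_0$ satisfies~\eqref{eq:linear} up to $\approx$. Cut $f,g$ into square blocks $f[i],g[i]$. From $f[0]g[0]^T\approx I$ we see that $f[0]$ has a bounded inverse and that $g[0]^Tf[0]\approx I$. Hence
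\[
W[i,0]\,W[0,j]\approx f[i]\,g[0]^Tf[0]\,g[j]^T\approx W[i,j],
\]
and we can take $V_i=W[i,0]$.
\end{proof}

\subsection{The tensor}

The coordinates of $\C^n$ are divided into groups. The first group spans a space $\mathcal X$ with basis
\[
x_*,\qquad x_0,\dots,x_m,\qquad x_1',\dots,x_q',\qquad \beta_1,\beta_2,\beta_1',\beta_2' .
\]
All of these except $x_*$ are called \emph{auxiliary}. Next come fourteen \emph{blocks}. Two of them, $E^\rr$ and $E^\cc$, are copies of $E$ that hold the rows and the columns of our matrices. The others are copies $\Pi^\rr_{e,\mu}$ and $\Pi^\cc_{e,\mu}$ of $\C^\nu$, for $e\in\{1,2\}$ and $\mu\in\{1,2,3\}$. Let $p_i^\rr$ be the sum of the $i$-th basis vectors of the six blocks $\Pi^\rr_{e,\mu}$, and define $p_i^\cc$ likewise.

We identify $E\otimes E$ with $E^\rr\otimes E^\cc$. For $\alpha\in\mathcal X$ and $W=\sum b\otimes c\in E^\rr\otimes E^\cc$, write $\alpha W=\sum\alpha bc$. Set
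\[
F_0=\sum_{i=1}^\nu x_*p_i^\rr p_i^\cc+\sum_{k=1}^q x_k'M_k,
\qquad
\alpha_j=x_j+\sum_{k=1}^q\lambda_{kj}x_k'-\delta_{j0}\,x_* .
\]
Consider the following list of pairs $(\alpha,b)$, where $j,e,\mu$ take all their values.
\[
\begin{array}{c|c|c|c|c|c|c}
\alpha&\alpha_j&x_j&x_*+\beta_e&x_*+\beta_e'&\beta_e&\beta_e'\\ \hline
b\text{ runs over the basis of}&\mathcal B_j\subseteq E^\rr&\mathcal C_j\subseteq E^\cc&E^\rr&E^\cc&\Pi^\cc_{e,\mu}&\Pi^\rr_{e,\mu}
\end{array}
\]
The number $N$ of pairs is $O(s^2\nu)$. For each pair take a new basis vector $t=t_{\alpha,b}$, and form the four vectors $\ell=\alpha+\sigma b+\sigma't$ with $\sigma,\sigma'=\pm1$. For each of these $4N$ vectors take a new basis vector $y_\ell$. Finally, take new basis vectors $z_1,\dots,z_{n'}$, where $n'=n-12N-4\nu$. We choose $C_0$ so that $n'\ge1$.

Since $N\ge2(m+1)+4\dim E+12\nu$, the space $\mathcal X$ and the blocks use at most $N$ coordinates. So we have used at most $6N+n'\le n$ coordinates in all. With $\one=(1,\dots,1)\in\C^n$, define
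\begin{equation}\label{eq:F}
F=F_0+\sum_\ell y_\ell\cdot\ell^2+\sum_{i=2}^{n'}z_i^{\otimes3}+2H^2\,\one^{\otimes3}.
\end{equation}
Without the last term, the entries have modulus at most $H^2$. The entries of $F$ therefore have modulus at least $1$.

\begin{claim}\label{claim:squares}
The span of the matrices $\ell^2$ contains $\alpha b$ for every pair. Moreover, these matrices admit bounded dual linear forms.
\end{claim}

\begin{proof}
We have $\ell^2=(\alpha^2+b^2+t^2)+\sigma\,\alpha b+\sigma'\,\alpha t+\sigma\sigma'\,bt$. The four squares of a pair are thus related by a $4\times4$ Hadamard matrix to
\[
\alpha^2+b^2+t^2,\qquad \alpha t,\qquad bt,\qquad \alpha b .
\]
It suffices to check that, in a linear combination of these matrices over all pairs, each coefficient appears as an entry. For the first three, look at the row indexed by $t$. The submatrix indexed by $\mathcal X$ and one block is a combination of the matrices $\alpha\otimes b$ with $b$ in that block. Each $\alpha$ paired with this block has a coordinate equal to $1$ at which the other such $\alpha$ vanish. The same is true of the vectors $b$ paired with a given $\alpha$. This isolates the coefficient of $\alpha b$.
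\end{proof}

\subsection{From a solution to a decomposition}

We prove part (i). Take the solution of~\eqref{eq:normal} given by Lemma~\ref{lem:normal}, and write $W_0=\sum_{i=1}^\nu f_i\otimes g_i$ with $f_i\in E^\rr$ and $g_i\in E^\cc$. Set
\[
F_1=\sum_{i=1}^\nu x_*(p_i^\rr+f_i)(p_i^\cc+g_i).
\]
By~\eqref{eq:normal} we have $\sum_j(\alpha_jW_j-x_jW_j)=\sum_kx_k'M_k-x_*W_0$. Therefore
\[
F_0-F_1=\sum_j\alpha_jW_j-\sum_jx_jW_j-\sum_ix_*f_ip_i^\cc-\sum_ix_*g_ip_i^\rr .
\]
Every term on the right is a sum of tensors $h\cdot(\alpha b)$ with $(\alpha,b)$ in our list. For the first two sums, this holds because $W_j\in\mathcal B_j\otimes\mathcal C_j$. For the third, note that if $p\in\Pi^\cc_{e,\mu}$ then
\[
x_*f_ip=p\cdot\big((x_*+\beta_e)f_i\big)-f_i\cdot(\beta_ep).
\]
The fourth is treated in the same way with $\beta_e'$. By Claim~\ref{claim:squares}, $F_0=F_1+\sum_\ell h_\ell\cdot\ell^2$ for some bounded vectors $h_\ell$. Hence
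\[
F=F_1+\sum_\ell(y_\ell+h_\ell)\cdot\ell^2+\sum_{i=2}^{n'}z_i^{\otimes3}+2H^2\,\one^{\otimes3}.
\]
By~\eqref{eq:cubes}, this is a real linear combination of $4\nu+12N+n'=n$ cubes. Taking real cube roots of the weights proves (i).

\subsection{From a decomposition to a solution}

We prove parts (ii) and (iii) together. Rescaling by powers of $2$, we may assume that the factors of the given decomposition are bounded. Apply the integer change of basis that sends $\one$ to $z_1$ and fixes all basis vectors other than $z_1$. The last term of~\eqref{eq:F} becomes $2H^2z_1^{\otimes3}$, and the others do not change.

\textbf{Step 1: removing the adjoined slices.} Apply Lemma~\ref{lem:subst} in the first direction to all the $y_\ell$ and $z_i$. This is allowed by Claim~\ref{claim:squares}. The slice of $y_\ell$ in the second direction is still $\ell^2$, so we can apply the lemma to the $y_\ell$ in the second direction, and then in the third. Now drop the coordinates $y_\ell$ and $z_i$. We obtain bounded vectors $h_\ell,h_\ell',h_\ell''$ such that
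\begin{equation}\label{eq:Phi}
\Phi=F_0+\sum_\ell\big(h_\ell\otimes\ell\otimes\ell+\ell\otimes h_\ell'\otimes\ell+\ell\otimes\ell\otimes h_\ell''\big)
\end{equation}
is, up to $\approx$, a sum of $n-12N-n'=4\nu$ rank-one terms with bounded factors.

\textbf{Step 2: applying Lemma~\ref{lem:rigid}.} The tensors $\Phi$ and $F_0$ agree on a triple of basis vectors whenever no $\ell$ is nonzero on two of them. Each $\ell$ meets only one block. If this block is $\Pi^\rr_{e,\mu}$ or $\Pi^\cc_{e,\mu}$, the component of $\ell$ in $\mathcal X$ is $\beta_e'$ or $\beta_e$.

Fix $e\in\{1,2\}$ and let $\Pi_\mu=\Pi^\rr_{e,\mu}\oplus\Pi^\cc_{e,\mu}$. Let $Z_e$ be spanned by $E^\rr$, $E^\cc$, the six blocks with first index $3-e$, and the auxiliary vectors other than $\beta_e,\beta_e'$. By the previous paragraph, $\Phi$ agrees with $F_0$ on all the triples in hypotheses (a) and (b) of Lemma~\ref{lem:rigid}, with $Z=Z_e$ and $k=2\nu$. Hypothesis (a) is clear for $F_0$. Hypothesis (b) follows from
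\begin{equation}\label{eq:hyp}
\Phi(x_*,\pi_2,\pi_3)=(\pi_2^\rr)^T\pi_3^\cc+(\pi_2^\cc)^T\pi_3^\rr
\qquad\text{for }\pi_\mu=(\pi_\mu^\rr,\pi_\mu^\cc)\in\Pi_\mu ,
\end{equation}
and from the two analogous identities. Every auxiliary vector lies in $Z_1$ or in $Z_2$. We conclude that, for every auxiliary vector $\gamma$,
\begin{equation}\label{eq:vanish}
\Phi(\gamma,E^\rr,E^\cc)\approx0\qquad\text{and}\qquad\Phi(\gamma,E^\rr,\Pi^\rr_{1,3})\approx0 .
\end{equation}
For the second relation we used that $\Pi^\rr_{1,3}\subseteq\Pi_3$ when $e=1$, and that $\Pi^\rr_{1,3}\subseteq Z_2$.

\textbf{Step 3: the linear equations.} By~\eqref{eq:Phi}, the restriction of $\Phi$ to $\mathcal X\times E^\rr\times E^\cc$ has the form
\[
\sum_kx_k'\otimes M_k+\sum_j\alpha_j\otimes X_j+\sum_jx_j\otimes Y_j
+\sum_e(x_*+\beta_e)\otimes X_e'+\sum_e(x_*+\beta_e')\otimes Y_e' .
\]
All matrices here are bounded, $X_j\in\mathcal B_j\otimes E$ and $Y_j\in E\otimes\mathcal C_j$. The first relation in~\eqref{eq:vanish} gives
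\[
X_e'\approx0,\qquad Y_e'\approx0,\qquad X_j+Y_j\approx0,\qquad M_k+\sum_j\lambda_{kj}X_j\approx0 .
\]
Apply a bounded projection onto $\mathcal C_j$ to the second factor of $-X_j$. This yields $W_j\in\mathcal B_j\otimes\mathcal C_j$ with $W_j\approx-X_j$. These matrices satisfy~\eqref{eq:normal} up to $\approx$, and $\Phi(x_*,E^\rr,E^\cc)\approx W_0$.

\textbf{Step 4: the rank condition.} The restriction of $\Phi$ to $\mathcal X\times E^\rr\times\Pi^\rr_{1,3}$ has the form
\[
\sum_j\alpha_j\otimes\tilde X_j+\sum_e(x_*+\beta_e)\otimes\tilde X_e'+\beta_1'\otimes\tilde Y .
\]
The second relation in~\eqref{eq:vanish}, for $\gamma=x_j$ and $\gamma=\beta_e$, gives $\tilde X_j\approx0$ and $\tilde X_e'\approx0$. Therefore $\Phi(x_*,E^\rr,\Pi^\rr_{1,3})\approx0$.

Let $\theta_2,\theta_3$ be the maps of Lemma~\ref{lem:rigid} for $e=1$. By~\eqref{eq:hyp}, the last relation says that $(\theta_2\gamma)^\cc\approx0$ for every basis vector $\gamma\in E^\rr$. For basis vectors $\gamma\in E^\rr$ and $\gamma'\in E^\cc$ we get
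\[
W_0(\gamma,\gamma')\approx\Phi(x_*,\theta_2\gamma,\theta_3\gamma')\approx\big((\theta_2\gamma)^\rr\big)^T(\theta_3\gamma')^\cc .
\]
Thus $W_0\approx fg^T$ for bounded $f,g$ with $\nu$ columns. Lemma~\ref{lem:normal} completes the proof of Theorem~\ref{thm:encoding}. \qed

\section{Entrywise products from matrix products}\label{sec:hadamard}

From now on, rows and columns of $\nu\times\nu$ matrices are indexed by $0,\dots,\nu-1$. We write $x\circ y$ for the entrywise product, $\|x\|_\infty$ for the largest modulus of an entry, and $\one$ for the all-ones matrix. Given $\tau>0$, we represent a matrix $x$ by the rescaled matrix
\[
\hat x(i,j)=\tau^{2ij}x(i,j).
\]

\begin{theorem}\label{thm:hadamard}
Let $\tau$ be a rational number with $0<\tau\le1/(4\nu)$. There is a bilinear map $\circ_\tau$ on $M_\nu(\C)$, defined over $\Q$, such that
\begin{equation}\label{eq:had}
\|x\circ_\tau y-x\circ y\|_\infty\le20\nu\tau\,\|x\|_\infty\|y\|_\infty .
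\end{equation}
The relation $z=x\circ_\tau y$ is expressed by a matrix system over $\Q$ of length $O(1)$ and height $\tau^{-O(\nu^2)}$. Its unknowns are $\hat x,\hat y,\hat z$ and four further matrices, which are linear functions of $x$ and $y$.
\end{theorem}

\begin{proof}
Define
\[
(x*_\tau y)(i,k)=\sum_{t\in\{0,\nu\}}\ \sum_{j=0}^{\nu-1}\tau^{(i+j-k-t)^2}\,x(i,j)\,y(j,\nu-1-k).
\]
Expanding both sides shows that
\[
2ik+(i+j-k-t)^2=2ij+2j(\nu-1-k)+(i^2-2ti)+\big(j^2-2j(t+\nu-1)\big)+(k+t)^2 .
\]
Let $A_t=\mathrm{diag}(\tau^{i^2-2ti})$ and $A_t'=\mathrm{diag}(\tau^{j^2-2j(t+\nu-1)})$. Let $A_t''$ be the antidiagonal matrix with $A_t''(\nu-1-k,k)=\tau^{(k+t)^2}$. The identity above means that
\begin{equation}\label{eq:two}
\widehat{x*_\tau y}=\sum_{t\in\{0,\nu\}}A_t\,\hat x\,A_t'\,\hat y\,A_t'' .
\end{equation}

Since $-\nu<i+j-k<2\nu$, the exponent $(i+j-k-t)^2$ vanishes for exactly one pair $(t,j)$, and then $j\equiv k-i \pmod\nu$. With indices modulo $\nu$, set
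\[
(\mathcal L_0x)(i,k)=x(i,k-i),\qquad(\mathcal R_0y)(i,k)=y(k-i,-1-k).
\]
Both maps permute the entries, and
\[
\|x*_\tau y-(\mathcal L_0x)\circ(\mathcal R_0y)\|_\infty\le\delta\|x\|_\infty\|y\|_\infty,\qquad\text{where }\delta=2\nu\tau\le\tfrac12 .
\]
In particular, the linear maps $\mathcal Lx=x*_\tau\one$ and $\mathcal Ry=\one*_\tau y$ are within $\delta$ of $\mathcal L_0$ and $\mathcal R_0$ in the operator norm induced by $\|\cdot\|_\infty$. They are therefore invertible, with inverses of norm at most $2$. Define
\[
x\circ_\tau y=x'*_\tau y',\qquad\text{where } x'=\mathcal L^{-1}x,\quad y'=\mathcal R^{-1}y .
\]
Suppose that $\|x\|_\infty=\|y\|_\infty=1$. Then $\mathcal L_0x'$ and $\mathcal R_0y'$ are within $2\delta$ of $x$ and $y$. The error in~\eqref{eq:had} is thus at most $4\delta+6\delta=20\nu\tau$.

Finally, take the further unknowns $\widehat{x'}$, $\widehat{y'}$, $A_0'\widehat{y'}$ and $A_\nu'\widehat{y'}$. By~\eqref{eq:two}, the equations $x'*_\tau\one=x$, $\one*_\tau y'=y$ and $x'*_\tau y'=z$ then form a matrix system as required.
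\end{proof}

\section{A matrix system with a large Galois group}\label{sec:galois}

We use two classical results on complex varieties.
\begin{itemize}
\item \emph{Bertini's theorem} \cite[Theorem 3.3.1]{Laz04}. If $X$ is irreducible and $f:X\to\mathbb P^r$ is a dominant morphism, then the preimage of a general line is irreducible.
\item \emph{The uniform position theorem} of Harris \cite[Chapter III, \S1]{ACGH85}. For an irreducible projective curve of degree $d$, the monodromy group of the transverse hyperplane sections is $S_d$. Equivalently, the variety of transverse hyperplanes equipped with an ordering of their $d$ intersection points is irreducible.
\end{itemize}

For $\xi\in\R$, let $\Lambda_D(\xi)$ be the smallest subfield of $\C$ that contains $\overline\Q(\xi)$ and is closed under radicals and under taking roots of nonzero polynomials of degree at most $D$. By minimality, it is invariant under complex conjugation.

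\begin{theorem}\label{thm:galois}
There is an absolute constant $s_0$ with the following property. For every $\nu\ge2$ there are a closed interval $\mathcal I$ with distinct rational endpoints and matrix systems $\Sigma_\xi$ of order $\nu$ and length $s_0$, whose coefficients are affine functions of $\xi$ over $\Q$, such that:
\begin{enumerate}
\item[(i)] for $\xi\in\mathcal I$, the systems $\Sigma_\xi$ have real solutions of uniformly bounded norm;
\item[(ii)] if $\xi\in\R$ is transcendental and $D<2^{\nu^2-1}$, then $\Sigma_\xi$ has no solution over $\Lambda_D(\xi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{The curve.} The equation $x\circ x=\one$ has $2^{\nu^2}$ real solutions, and its Jacobian is invertible at each of them. By~\eqref{eq:had} and the implicit function theorem, the same is true of $x\circ_\tau x=\one$ for small enough $\tau$. Fix such a rational $\tau$, and let $\mathcal Q(x)=x\circ_\tau x$. Then $\mathcal Q$ has $2^{\nu^2}$ analytic local inverses with disjoint images near $\one$, which are real at real points. In particular $\mathcal Q$ is dominant.

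By Bertini's theorem we can choose a line $L=\{M+tM':t\in\C\}$, with $M,M'$ rational and $M$ close to $\one$, such that $\Gamma=\mathcal Q^{-1}(L)$ is irreducible. The local inverses show that $\Gamma$ is a curve which dominates $L$ and contains a real analytic arc. Let $d$ be its degree. Pick $(i,j)$ with $M'(i,j)\neq0$. The quadric $\mathcal Q(x)(i,j)=M(i,j)$ does not contain $\Gamma$, and it meets $\Gamma$ in at least $2^{\nu^2}$ points. By B\'ezout's theorem,
\[
d\ge2^{\nu^2-1}\ge8 .
\]

\textbf{The pencil.} Apply Bertini's theorem to the variety in the uniform position theorem. It follows that a general pencil of hyperplanes has monodromy group $S_d$ on the projective closure of $\Gamma$. Its base locus misses this curve. Choose such a pencil $\varphi_0(x)=\xi\varphi_1(x)$, where $\varphi_0,\varphi_1$ are affine functions over $\Q$. The monodromy group is the geometric Galois group \cite{Har79}. So for transcendental $\xi$, the $d$ points of the section $\Gamma_\xi=\Gamma\cap\{\varphi_0=\xi\varphi_1\}$ generate a Galois extension of $\overline\Q(\xi)$, whose group acts on them as $S_d$.

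The function $\varphi_0/\varphi_1$ is not constant on the real arc of $\Gamma$. We choose $\mathcal I$ inside the image of a compact subarc on which $\varphi_1\ne0$.

\textbf{The system.} Let $\Delta=\mathrm{diag}(0,\dots,\nu-1)$, and let $P$ be the cyclic shift matrix. A matrix commutes with $\Delta$ and $P$ if and only if it is scalar. Dually, a matrix has the form $[\Delta,Y]+[P,Y']$ if and only if its trace is zero. Write $\varphi_0(x)-\xi\varphi_1(x)=\mathrm{Tr}(N_\xi\hat x-N_\xi')$, where the matrices $N_\xi,N_\xi'$ are affine in $\xi$. The system $\Sigma_\xi$ consists of the equations of Theorem~\ref{thm:hadamard} for $z=x\circ_\tau x$, together with
\[
[\Delta,V]=0,\quad[P,V]=0,\quad\hat z-V\widehat{M'}=\widehat M,\quad
N_\xi\hat x+[\Delta,Y]+[P,Y']=N_\xi' ,
\]
where $V,Y,Y'$ are new unknowns. Its length is an absolute constant. In any solution we have $x\in\Gamma_\xi$. Conversely, every $x\in\Gamma_\xi$ extends to a solution whose entries are polynomials over $\Q$ in $x$ and $\xi$. This proves (i).

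\textbf{Unsolvability.} Suppose that a point of $\Gamma_\xi$ has its coordinates in $\Lambda_D(\xi)$. These lie in a finite tower over $\overline\Q(\xi)$, each step of which adjoins a root of a binomial or of a polynomial of degree at most $D$. Adjoin at each step all roots of all conjugates of that polynomial. We obtain a Galois extension of $\overline\Q(\xi)$ whose group has a subnormal series, with quotients that are cyclic or subgroups of $S_D$. This extension contains the coordinates of all $d$ points of $\Gamma_\xi$, so the simple group $A_d$ is a composition factor of its group. This is impossible, since $A_d$ is not cyclic and $d!/2>(d-1)!\ge D!$.
\end{proof}

\section{Direct algorithms on rounded inputs}\label{sec:direct}

\subsection{Sums of cubes as roundings of diagonalisable tensors}

\begin{lemma}\label{lem:round}
Let $G=\sum_{i=1}^nw_i^{\otimes3}$, where $w_i\in\R^n$ and $\|w_i\|\le1/2$. Assume that all entries of $G$ have modulus at least $\rho$, with $0<\rho\le1$. For every $\uu\in(0,1)$, the tensor $G$ is a $\uu$-rounding of a real normalised diagonalisable tensor $T$ such that
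\[
\|T-G\|_F\le\uu\qquad\text{and}\qquad\kappa(T)\le n+n\Big(\frac{6n}{\rho\uu}\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $\sigma=\rho\uu/(6n)$. In a singular value decomposition of the matrix with rows $w_i$, raise to $\sigma$ all singular values smaller than $\sigma$. The new matrix $U$ satisfies $\|U^{-1}\|_F^2\le n/\sigma^2$. Its rows satisfy $\|u_i-w_i\|\le\sigma$ and $\|u_i\|\le1$. For $T=\sum_iu_i^{\otimes3}$ we get $\|T-G\|_F\le3n\sigma=\rho\uu/2$. The entries of $T$ then have modulus at least $\rho/2$, so $|G_{ijk}-T_{ijk}|\le\uu|T_{ijk}|$.
\end{proof}

Let $n$ be large and $\nu=\lfloor n/(C_0s_0^2)\rfloor$. Apply Theorem~\ref{thm:encoding} to the systems $\Sigma_\xi$, with a height that is valid for all $\xi\in\mathcal I$. Then divide the resulting tensors by a large integer that does not depend on $\xi$. We obtain tensors $G_\xi$ whose entries are polynomials in $\xi$ over $\Q$. By Theorems~\ref{thm:encoding} and~\ref{thm:galois}, they have two properties.
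\begin{enumerate}
\item[(P1)] For $\xi\in\mathcal I$, the $G_\xi$ satisfy the hypotheses of Lemma~\ref{lem:round} with a common $\rho$.
\item[(P2)] If $\xi\in\mathcal I$ is transcendental and $D<2^{\nu^2-1}$, then $G_\xi$ is not a sum of $n$ rank-one tensors over $\Lambda_D(\xi)$.
\end{enumerate}

\subsection{Letting the error tend to zero}

For a field $\K$, let $\K\{\!\{\delta\}\!\}$ be the field of formal Puiseux series in $\delta$ over $\K$. If $\K$ is real closed then so is $\K\{\!\{\delta\}\!\}$, with $\delta$ positive and infinitesimal. We also need the Tarski--Seidenberg principle: a first-order sentence with parameters in a real closed field has the same truth value in every real closed extension. For both facts see \cite[Chapter 2]{BPR06}.

\begin{lemma}\label{lem:puiseux}
Let $\Lambda=\Lambda_D(\xi)$. The subfield $\Lambda\{\!\{\delta\}\!\}$ of $\C\{\!\{\delta\}\!\}$ is closed under all the operations of a direct algorithm of degree $D$.
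\end{lemma}

\begin{proof}
This is clear for field operations and for conjugation, which acts on the coefficients. For radicals it follows from the binomial series.

Let $y\in\C\{\!\{\delta\}\!\}$ be a root of a nonzero polynomial $f$ of degree at most $D$ over $\Lambda\{\!\{\delta\}\!\}$. Suppose that $y$ has a coefficient outside $\Lambda$. Let $\lambda\delta^q$ be the first such term, and let $y_0$ be the sum of the earlier terms. The polynomial $f(y_0+\delta^qX)$ is nonzero and has coefficients in $\Lambda\{\!\{\delta\}\!\}$. Divide it by the lowest power of $\delta$ that occurs in it, and set $\delta=0$. The result is a nonzero polynomial of degree at most $D$ over $\Lambda$ which vanishes at $\lambda$. Hence $\lambda\in\Lambda$, a contradiction.
\end{proof}

Fix a tree of degree $D<2^{\nu^2-1}$ and a positive integer $R$. For a vector $\mathbf k$ of constants and $\delta>0$, let $\mathcal G(\mathbf k,\delta)$ be the set of $\xi\in\mathcal I$ such that the tree, with constants $\mathbf k$ and input $G_\xi$, returns a $(\delta,R)$-decomposition of $G_\xi$.

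\begin{theorem}\label{thm:measure}
The Lebesgue measure of $\mathcal G(\mathbf k,\delta)$ tends to $0$ as $\delta\to0$, uniformly in $\mathbf k$.
\end{theorem}

\begin{proof}
Separate real and imaginary parts, and write out the finitely many paths of the tree. The condition $\xi\in\mathcal G(\mathbf k,\delta)$ becomes a first-order formula with rational coefficients in the language of ordered fields. By quantifier elimination, there is an $m$ such that each set $\mathcal G(\mathbf k,\delta)$ is a union of at most $m$ intervals. These sets increase with $\delta$.

Suppose that the theorem is false. Then there is a $p>0$ such that, for every $\delta>0$, some $\mathcal G(\mathbf k,\delta)$ contains an interval of length $p/m$. Cut $\mathcal I$ into finitely many intervals with rational endpoints and length less than $p/(2m)$. One of them, say $\mathcal I'$, satisfies
\begin{equation}\label{eq:sentence}
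\forall\delta>0\ \ \exists\mathbf k\ \ \forall\xi\in\mathcal I':\quad\xi\in\mathcal G(\mathbf k,\delta).
\end{equation}
This sentence has rational coefficients, so it holds in every real closed field. Apply it in $(\overline\Q\cap\R)\{\!\{\delta\}\!\}$, with $\delta$ equal to the indeterminate. We get constants $\mathbf k$ with entries in $\overline\Q\{\!\{\delta\}\!\}$. For these constants, the statement ``$\forall\xi\in\mathcal I':\xi\in\mathcal G(\mathbf k,\delta)$'' remains true in the extension $\R\{\!\{\delta\}\!\}$. We may therefore apply it to a transcendental real number $\xi\in\mathcal I'$.

Run the tree over $\C\{\!\{\delta\}\!\}$ on the input $G_\xi$. By Lemma~\ref{lem:puiseux}, the outputs $a_i,b_i,c_i$ have entries in $\Lambda_D(\xi)\{\!\{\delta\}\!\}$. The order in $\delta$ of the norm of a vector is the least order of its entries. Since $\|a_i\|\|b_i\|\|c_i\|\le R$, we can rescale the three factors of each nonzero term by powers of $\delta$, without changing their product, so that no negative power of $\delta$ occurs. The residual has norm at most $\delta$. Setting $\delta=0$ thus expresses $G_\xi$ as a sum of $n$ rank-one tensors over $\Lambda_D(\xi)$. This contradicts (P2).
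\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:main}}

\textbf{Lower bound.} Choose $c_1$ such that $2^{c_1n^2}<2^{\nu^2-1}$ for all large $n$. Let an algorithm and $R,p$ be given. We may assume that $R$ is an integer. By Theorem~\ref{thm:measure} there is an $\varepsilon\in(0,1)$ such that every set $\mathcal G(\mathbf k,2\varepsilon)$ has measure at most $p|\mathcal I|/2$.

Given $\uu$, put $\uu'=\min(\uu,\varepsilon)$ and $B=n+n(6n/(\rho\uu'))^2$. These parameters do not depend on $\xi$, and they fix the distribution of $\mathbf k$. By Fubini's theorem there is a $\xi\in\mathcal I$ with
\[
\Pr_{\mathbf k}\big[\xi\in\mathcal G(\mathbf k,2\varepsilon)\big]<p .
\]
By (P1) and Lemma~\ref{lem:round} at precision $\uu'$, the tensor $G_\xi$ is a $\uu$-rounding of a real normalised diagonalisable $T$ with $\kappa(T)\le B$ and $\|T-G_\xi\|_F\le\varepsilon$. Any $(\varepsilon,R)$-decomposition of $T$ is a $(2\varepsilon,R)$-decomposition of $G_\xi$. This proves part (i).

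\textbf{Upper bound.} Let $\tilde T$ be the stored input. Since $\|T\|_F\le n$, we have $\|\tilde T-T\|_F\le n\uu$. Consider the following equation in $w_1,\dots,w_n\in\C^n$ and $t_1,t_2\in\R$:
\[
\Big(\sum_i\|w_i\|^2+t_1^2-n\Big)^2+\Big(\big\|\tilde T-\sum_iw_i^{\otimes3}\big\|_F^2+t_2^2-n^2\uu^2\Big)^2=0 .
\]
It has degree $12$ in $k=2n^2+2$ real variables. Its solution set is bounded, and it is nonempty because one can take $w_i=u_i$.

For such an equation, the critical point method \cite[Section 12.6]{BPR06} computes a list of univariate representations of degree $2^{O(k)}$, using $2^{O(k)}$ arithmetic operations and sign tests. Each representation is a univariate polynomial together with $k$ rational functions. For at least one of them, evaluating the functions at a real root of the polynomial gives a solution. A direct algorithm of degree and depth $2^{O(n^2)}$ can compute all these roots and select a solution. The vectors $w_i$ then satisfy $\|w_i\|^3\le n^{3/2}$ and $\|T-\sum_iw_i^{\otimes3}\|_F\le2n\uu$. This proves part (ii). \qed

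\section{Iterative algorithms in finite arithmetic}\label{sec:eth}

\subsection{Encoding a Boolean formula}

Let $\psi$ be a 3-CNF formula with $S$ clauses of three literals each, where $S$ is large. Let $\nu$ be a power of $2$ with $3S\le\nu^2<12S$. Give each occurrence of a literal its own position in a $\nu\times\nu$ matrix.

A \emph{program} is a sequence of instructions on matrices. An instruction is an integer constant, a sum, a difference, an entrywise product, or a shift of the rows or columns in which vacated entries are set to zero.

\begin{lemma}\label{lem:program}
One can construct in polynomial time a program with $O(\log\nu)$ instructions, input $v$ and output $w$, with the following properties. On inputs $v\in\{\pm1\}^{\nu\times\nu}$, all computed entries are $O(\nu^2)$, and $w(0,0)$ is either $0$ or at least $4$. It is $0$ for some such $v$ if and only if $\psi$ is satisfiable.
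\end{lemma}

\begin{proof}
A position is described by $2\log\nu$ bits. By Bene\v{s}'s theorem \cite{Ben64}, any permutation of the positions is a product of $O(\log\nu)$ layers, which can be found in polynomial time. Each layer exchanges some pairs of positions that differ in one fixed bit. It can be applied with two opposite shifts, three products with $0/1$ matrices, and two sums. So any permutation of the entries costs $O(\log\nu)$ instructions.

Let $\pi$ permute cyclically the occurrences of each variable, and fix the unused positions. For $i=1,2,3$, let $\pi_i$ bring the $i$-th literal of each clause to the position of the first. Let $\sigma_i$ hold the sign of that literal at that position, and zeros elsewhere. Let $\chi$ be the indicator matrix of the first literals. Compute
\[
(v-\pi v)\circ(v-\pi v)+\chi\circ(\one-\sigma_1\circ\pi_1v)\circ(\one-\sigma_2\circ\pi_2v)\circ(\one-\sigma_3\circ\pi_3v).
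\]
The entries lie in $\{0,4,8,12\}$. They all vanish exactly when $v$ is a consistent satisfying assignment. Finally, $2\log\nu$ shifts and sums collect the sum of all entries in position $(0,0)$.
\end{proof}

Set $\tau=2^{-\nu}$, and let $E_{00}$ be the matrix unit at position $(0,0)$. We form a matrix system $\Sigma_\psi$ with an unknown $\hat x$ for each matrix $x$ of the program. Its equations express:
\begin{itemize}
\item the relation $v\circ_\tau v=\one$;
\item all instructions of the program, with $\circ$ replaced by $\circ_\tau$;
\item the relation $Z_0=E_{00}\hat wE_{00}$, for a new unknown $Z_0$.
\end{itemize}
Products are handled by Theorem~\ref{thm:hadamard}. Shifts are compatible with the rescaling: if $y(i,j)=x(i+a,j)$, then $\hat y(i,j)=\hat x(i+a,j)\tau^{-2aj}$, and similarly for columns. So $\Sigma_\psi$ has length $O(\log\nu)$ and height $2^{O(\nu^3)}$. Its coefficients have dyadic entries with $O(\nu^3)$ bits. Let $\zeta_0=Z_0(0,0)$.

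\begin{lemma}\label{lem:gap}
If $\psi$ is satisfiable, then $\Sigma_\psi$ has a real solution with entries $2^{O(\nu^3)}$ and $|\zeta_0|\le1$. If $\psi$ is unsatisfiable, then $|\zeta_0|\ge3$ whenever the relations in the above list hold up to an entrywise error of $\tau$.
\end{lemma}

\begin{proof}
Suppose that $v$ is within $O(\nu\tau)$ of a sign matrix $v^0$. Compare the perturbed run on $v$ with the exact run on $v^0$. By~\eqref{eq:had}, as long as the errors are below $1$, each instruction multiplies them by at most $\nu^{O(1)}$ and adds at most $\nu^{O(1)}\tau$. The final error is $\nu^{O(\log\nu)}2^{-\nu}$, which is less than $1/2$. It remains to relate the solutions of $v\circ_\tau v=\one$ to sign matrices.

Let $r(v)=v\circ_\tau v-v\circ v$. Given a sign matrix $v^0$, the map $v\mapsto v^0\circ\sqrt{\one-r(v)}$, with an entrywise square root, sends the real cube $\|v\|_\infty\le2$ into itself. By Brouwer's theorem it has a fixed point. This point solves $v\circ_\tau v=\one$ and is within $O(\nu\tau)$ of $v^0$. Taking for $v^0$ a satisfying assignment proves the first statement.

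Conversely, suppose that $\|v\circ_\tau v-\one\|_\infty\le\tau$. Then $\|v\|_\infty^2\le1+\tau+20\nu\tau\|v\|_\infty^2$, so $\|v\|_\infty\le2$. Each entry of $v$ thus has square $1+O(\nu\tau)$, and $v$ is within $O(\nu\tau)$ of a sign matrix. This proves the second statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

Add to $\Sigma_\psi$ an unknown $Z$ and the equations
\[
Z=E_{00}ZE_{00},\qquad E_{00}(Z_0^2+Z^2)E_{00}=E_{00}.
\]
For real $\zeta_0$, these have a real solution exactly when $|\zeta_0|\le1$. By Lemma~\ref{lem:gap}, the new system has a real solution if and only if $\psi$ is satisfiable.

Apply Theorem~\ref{thm:encoding} with $n=O(\nu\log^2\nu)$, and clear denominators. If $\psi$ is satisfiable, the tensor has real symmetric rank at most $n$. Otherwise its real rank exceeds $n$, by part (ii) with $\K=\R$. The theorem follows since $n^2/\log^4n=O(\nu^2)=O(S)$. \qed

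\subsection{Proof of Theorem~\ref{thm:eth}}

Over $\C$ we cannot test $|\zeta_0|\le1$ by an equation, so we use the bound on the terms instead. Add to $\Sigma_\psi$ unknowns $Z_1,\dots,Z_k$, where $k=4\log\nu$, and the equations
\[
Z_{i+1}=E_{00}Z_i^2E_{00}\qquad(0\le i<k).
\]
Let $F$ be the tensor given by Theorem~\ref{thm:encoding}, with $\nu\le n=O(\nu\log^2\nu)$. Let $G=\rho F$, where $\rho=2^{-C'\nu^3}$ for a large absolute integer constant $C'$.

\textbf{Satisfiable formulas.} By Lemma~\ref{lem:gap}, the system has a real solution with entries $2^{O(\nu^3)}$. By Theorem~\ref{thm:encoding}(i), $G$ satisfies the hypotheses of Lemma~\ref{lem:round} if $C'$ is large enough. Apply that lemma at precision $\min(\uu,2^{-n^4})$, where $\uu$ is the precision of the algorithm. It shows that $G$ is a valid stored input, for a bound $B$ that we can compute from $\nu$ and $\uu$. On this input, with probability at least $2/3$, the algorithm returns a $(2\cdot2^{-n^4},2^n)$-decomposition of $G$.

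\textbf{Unsatisfiable formulas.} We claim that $G$ has no $(4\cdot2^{-n^4},2^{n+1})$-decomposition. Otherwise Theorem~\ref{thm:encoding}(iii) gives matrices with entries $2^{O(\nu^3)}$ that satisfy the system up to an error of $2^{-n^4+O(\nu^3)}$. Undoing the rescaling, and eliminating the further unknowns of Theorem~\ref{thm:hadamard}, multiplies this error by $2^{O(\nu^3)}$. It stays below $\tau$, so $|\zeta_0|\ge3$ by Lemma~\ref{lem:gap}.

Let $\zeta_i=Z_i(0,0)$. The other entries of $Z_i$ have modulus at most $\tau$, so $|\zeta_{i+1}|\ge|\zeta_i|^2-1$. By induction, $|\zeta_{i+1}|-1\ge(|\zeta_i|-1)^2$. Hence $|\zeta_k|\ge2^{2^k}=2^{\nu^4}$. This contradicts the bound $2^{O(\nu^3)}$ on the entries.

\textbf{Running time.} Suppose that the algorithm makes at most $t=2^{o(n^2/\log^4n)}$ operations on valid inputs. Simulate $t$ operations on the input $G$ with a Turing machine. Mantissas of polynomial length store $G$ exactly and keep all rounding errors admissible. Exponents need only $t\,n^{O(1)}$ bits.

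Accept if the output passes a numerical test that accepts all $(2\cdot2^{-n^4},2^n)$-decompositions of $G$, and accepts only $(4\cdot2^{-n^4},2^{n+1})$-decompositions. For this test it suffices to estimate the norms, balance the factors by powers of $2$, and compute the residual with polynomially many bits. This decides whether $\psi$ is satisfiable, with bounded error, in time $(tn)^{O(1)}=2^{o(S)}$. It contradicts the randomized ETH. \qed

\end{document}
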